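# Forward-Looking Bayesian Decision Making in Groups is EXP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network repeatedly guess a binary state and observe the guesses of their neighbors. Hązła, Jadbabaie, Mossel and Rahimian proved that this task is NP-hard for myopic Bayesians. They left open the case of forward-looking agents, where the multiplicity of equilibria obscures the question. We give an answer that holds for all equilibria at once. For every fixed discount factor in $(0,1)$, we construct directed, strongly connected networks of $n$ agents, with binary and non-identically distributed signals, in which every $(1/n)$-Nash equilibrium decides an EXP-complete problem by round three. The hard inference arises with probability close to one half. Hence any deterministic algorithm that plays such an equilibrium on all networks needs time $2^{n^{\Omega(1)}}$ for infinitely many $n$. This bound uses no complexity assumption. With a small constant in place of $1/n$, the problem is PPAD-hard on directed networks of bounded degree.

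**Key words:** observational learning, forward-looking agents, informational externalities, equilibrium computation, computational complexity.

## 1. Introduction

A member of a deliberating group may care about tomorrow's decision as well as today's. Her vote then has two uses. It expresses her opinion, and it influences the later votes from which she hopes to learn. Rosenberg et al. (2009) and Mossel et al. (2015) study the resulting game, and give conditions for consensus and learning in all of its equilibria.

Can the agents carry out such an equilibrium? For myopic agents, as in Gale and Kariv (2003), Hązła et al. (2017, 2019) showed that the required computations are NP-hard, and then that they are PSPACE-hard. In Subsection 3.2 of the first paper they turn to forward-looking agents. They expect hardness, but note that they cannot see how to pose the problem when there are many equilibria. The difficulty is real: among all the conventions that a group could sustain, one might be easy to follow.

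We show that on some networks none is. We also obtain a conclusion that is currently out of reach for myopic agents. Their actions over polynomially many rounds are computable in polynomial space, so a superpolynomial lower bound would separate P from PSPACE. For forward-looking agents we prove such a bound outright.

### 1.1. Our contributions

We use the binary action model with a fixed discount factor $\delta\in(0,1)$, directed links, and binary signals whose distributions may differ across agents. An algorithm may choose whichever approximate Nash equilibrium it likes.

Theorem 1 maps any problem in EXP to a network in which one agent sees a split vote about half of the time. In every $(1/n)$-equilibrium the split is almost conclusive evidence about the state, and she acts on it. The state to which it points is the answer to the EXP problem. The unconditional time bound follows (Corollary 1). Unless PSPACE $=$ EXP, forward-looking decisions are therefore strictly harder than myopic ones, however small the fixed discount factor is.

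Theorem 2 gives PPAD-hardness at constant accuracy on networks of bounded degree. On these networks a myopic action in any fixed round is a bounded local calculation.

Both results rest on an embedding (Theorem 3). Every agent is paid only for guessing the state. Nevertheless, the network can force a set of agents to play a prescribed Bayesian game with binary actions and local payoffs. It pays them in information, through intermediaries who are themselves forward-looking.

### 1.2. Related work

The closest results are those of Hązła et al. (2017, 2019). We borrow from them the use of auxiliary agents to delay information and to cancel unwanted evidence. Their reductions prescribe an unlikely observation history and use acyclic networks. On an acyclic network nobody can affect what she later sees, so myopic play is an equilibrium. Our construction depends on feedback.

Mossel et al. (2015) exhibit an equilibrium, the "mad king" example, in which access to information enforces non-myopic play. We also use information as a reward, but we need the incentive to operate in every equilibrium. Huang et al. (2024) bound the speed of learning across all equilibria of a model with repeated signals. Borgs et al. (2010) show that the folk theorem does not make equilibria of repeated games easy to find. Their games have direct payoff externalities.

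For games described by circuits, EXP-hardness is known for exact values (Feigenbaum et al. 1995) and for polynomially many rounds (Feige and Kilian 1997). We need hardness for one-shot games with local payoffs and inverse-polynomial error, and we prove it as Theorem 4. That proof combines the following known ideas:

- the path-following fixed point maps of Hirsch et al. (1989);
- the use of codes and holographic proofs in such maps by Rubinstein (2016);
- the game gadgets of Daskalakis et al. (2009);
- self-correction and arithmetization (Beaver and Feigenbaum 1990, Babai et al. 1991, Shen 1992, Trevisan and Vadhan 2007).

Tolerating errors on a small fraction of types is related to the PCP-for-PPAD conjecture of Babichenko et al. (2016), a proof of which was announced by OpenAI (2026). We do not use that result.

## 2. The Forward-Looking Group Decision Model

A *network* consists of a directed graph on $n$ agents and a binary signal for each agent. The state $\theta\in\{0,1\}$ is uniform, and the signals are independent given $\theta$. We write $\mathbb P_\theta$ for probability given the state. Signal probabilities are rational, and a signal may be uninformative or conclusive. The network is common knowledge.

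In round $t=0,1,\dots$, agent $v$ chooses $a_{v,t}\in\{0,1\}$. She knows her signal, her own earlier actions, and the earlier actions of the agents she observes. Her *accuracy* in round $t$ is $\mathbb P(a_{v,t}=\theta)$, and her utility is
$$(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb P(a_{v,t}=\theta).$$

Agents may randomize independently. We give each agent a private random *seed*. Given the seed, her actions are functions of her signal and of the actions of the other agents she observes.

A profile is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon$ by changing her strategy. This includes all Nash equilibria, and hence all their refinements.

**Problem (STRATEGIC-DECISION at accuracy $\varepsilon$).** Given a network, an agent and her observation history, output a rational probability of taking action $1$. For each network, the strategies defined by these outputs must form an $\varepsilon$-equilibrium.

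Any selection of equilibria is allowed, so a lower bound for this problem does not depend on how the multiplicity is resolved.

### 2.1. Local games

A *local game* of arity $c$ has $k$ independent fair coins $x\in\{0,1\}^k$ and finitely many players. Player $p$ sees the coins in a set $S_p$ and takes one binary action. Her strategy $f_p(x)$ is the probability of action $1$, and depends only on those coins.

She has a list of $c$ *inputs*, each of which is a coin or the action of a player, possibly herself. Her payoff is a rational-valued function $U_p:\{0,1\}^c\to[0,1]$ of these inputs. In an *$\alpha$-equilibrium* no player can raise her expected payoff by more than $\alpha$.

## 3. Hardness of Forward-Looking Decisions

**Theorem 1 (Every equilibrium is hard).** *Fix $\delta\in(0,1)$, $\kappa>0$ and a language $L\in\mathrm{EXP}$. There are a constant $M$ and a polynomial-time map from strings $w$ to strongly connected directed networks, each with a distinguished agent $i$ and $M$ distinguished neighbors of $i$, with the following property. Let $n$ be the number of agents. Let $\chi=1$ if $w\in L$ and $\chi=0$ otherwise. Let $E$ be the event that the $M$ neighbors are not unanimous in round two. Then in every $(1/n)$-equilibrium,*
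$$\mathbb P(E)\ge\tfrac12-\kappa,\qquad \mathbb P(\theta=\chi\mid E)\ge1-\kappa,\qquad \mathbb P(a_{i,3}=\chi\mid E)\ge1-\kappa .$$

**Corollary 1 (Unconditional lower bound).** *Fix $\delta\in(0,1)$. There is $\lambda>0$ such that every deterministic algorithm for STRATEGIC-DECISION at accuracy $1/n$ takes more than $2^{n^\lambda}$ steps for infinitely many $n$, on some query of polynomial length about a round $t\le3$.*

**Theorem 2 (Constant accuracy).** *Fix $\delta\in(0,1)$. There is $\varepsilon>0$ such that STRATEGIC-DECISION at accuracy $\varepsilon$ is PPAD-hard under polynomial-time Turing reductions. This holds for strongly connected directed networks of bounded degree, with signal distributions from a fixed finite list, and with queries about rounds zero and one only.*

Appendix C derives these statements from the next two theorems.

**Theorem 3 (Embedding).** *Fix $\delta\in(0,1)$ and $c$. There are $\gamma_0,K>0$ such that the following holds. Given a local game $\Gamma$ of arity $c$ with $k$ coins, and a rational $0<\gamma\le\gamma_0$, put $\rho=\gamma^2/(4k+4)$. One can construct in polynomial time a strongly connected directed network that contains an agent for each player of $\Gamma$. In every $\rho^6$-equilibrium, the round-one strategies of these agents induce, through formula (2) below, a $K\gamma$-equilibrium of $\Gamma$.*

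*Proof sketch.* Appendix A gives the proof. The coins become very weak signals, so a player who has seen them is nearly indifferent in round one. The state is disclosed in round four, which removes long-run threats.

For every possible input pattern $\pi$, the player has a *prize* signal $r_\pi$. Intermediaries pass to her all the prizes except the one indexed by the realized pattern. We make $r_\pi$ less informative when $U_p(\pi)$ is larger. Her accuracy in round three is then, to first order, an increasing affine function of her payoff in $\Gamma$.

The main obstacle is that the intermediaries could ignore her action as cheap talk. We give her a rare hint about the state, which she must follow. Her action is then informative whatever else she does, and each intermediary strictly prefers the intended response. $\square$

**Theorem 4 (Local games).** *Fix $L\in\mathrm{EXP}$ and $\kappa>0$. From $w$ one can construct in polynomial time a local game of arity five, a number $\alpha\ge1/\mathrm{poly}(|w|)$, and a player $p^*$ who sees no coins. In every $\alpha$-equilibrium, $p^*$ plays the indicator of $w\in L$ with probability at least $1-\kappa$.*

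*Proof sketch.* Appendix B gives the proof. A strategy is a table of exponential size, so it can hold an encoding of a partly completed computation. Successive stages of the computation form a path. We define a map that moves forward on the path, moves backward in a thin shell around it, and returns to the start from everywhere else. Its only approximate fixed points are near the end. Self-correction lets polynomially many players evaluate this map even though each errs on a small fraction of her types. $\square$

### 3.1. Worst-case networks and typical signals

Our networks are specially constructed, and we make no claim about random ones. The signals, however, are drawn from their true distribution, and the hard event in Theorem 1 has constant probability.

Corollary 1 concerns deterministic algorithms. A randomized polynomial-time implementation of the strategies could be simulated on sampled signals, and would give EXP $=$ BPP.

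### 3.2. Directed links

Every link in our networks lies on a directed cycle of length at most six. The graphs in Theorem 2 are therefore egalitarian in the sense of Mossel et al. (2015). The proofs do use the directions of the links. With bidirectional links an intermediary would also see the player whom she rewards.

### 3.3. Signal structures

The proofs need signals of different strengths. They do not need conclusive ones. Changing each signal distribution by at most $\varepsilon/(4n)$ in total variation changes every utility by at most $\varepsilon/4$. An $(\varepsilon/2)$-equilibrium of the perturbed network is thus an $\varepsilon$-equilibrium of the original. After halving the accuracy parameter, all signals may be given full support.

## 4. Algorithms for Forward-Looking Choice

Two simple observations limit how far these results can be improved.

**Proposition 1.** *(i) On strongly connected networks with $n^2(1-\delta)\le\varepsilon$, STRATEGIC-DECISION at accuracy $\varepsilon$ is solvable in polynomial time. (ii) If $\mathrm P=\mathrm{NP}$, then for fixed $\delta$ it is solvable at accuracy $1/n$ in exponential time on all networks.*

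*Proof.* (i) Use $n-1$ blocks of $n$ rounds, numbering the blocks from zero. In the $j$-th round of block $l$, every agent within distance $l$ of agent $j$ announces the signal of $j$, as received along a fixed shortest path. The other agents announce $0$. Afterwards everyone plays the best guess given all the signals. No strategy beats that guess in any round, so a deviation gains at most $1-\delta^{n^2}\le\varepsilon$.

(ii) Truncate the game after $O(\log n)$ rounds, so that the remaining rounds have weight at most $1/(2n)$. The truncated game is finite and has perfect recall, so it has an equilibrium in behavior strategies. Rounding its probabilities to $O(\log n)$ bits gives a $1/(2n)$-equilibrium of description length $2^{O(n\log n)}$. Backward induction verifies such a profile in time polynomial in this length and the input size. If $\mathrm P=\mathrm{NP}$, the lexicographically first one can be found within a polynomial of the same quantities. $\square$

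## 5. Conclusions, Open Problems, and Future Directions

For every fixed positive discount factor below one, the freedom to select an equilibrium does not make rational opinion exchange tractable on general directed networks. Informational externalities alone force exponential-time computations.

Three cases remain open: undirected networks, identically distributed signals, and an unconditional lower bound at constant accuracy. For undirected networks the solution concept may matter, since in a Nash equilibrium a neighbor can threaten to withhold information after an unexpected action.

## Appendix A. Proof of Theorem 3 (Embedding)

Constants in $O(\cdot)$ depend only on $\delta$ and $c$, and $\gamma_0$ is sufficiently small in terms of them. Put $\eta=\gamma^2$ and $\varepsilon=\rho^6$.

### A.1. The network

A *$b$-alarm of rate $q$* is a signal that equals $b$ with probability $q$ when $\theta=b$, and equals $1-b$ in all other cases. It *rings* when it equals $b$, and then it proves that $\theta=b$. We use four kinds of informative signals.

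- **Coins.** Each coin is a signal that equals $\theta$ with probability $(1+\rho)/2$.
- **Hints.** Each player has two signals $e,e'$ with $\mathbb P_1(e=1)=\mathbb P_0(e'=0)=2\eta$ and $\mathbb P_0(e=1)=\mathbb P_1(e'=0)=\eta$. She *has hint $b$* if $e=e'=b$. This has probability $2\eta(1-\eta)$ in state $b$ and $\eta(1-2\eta)$ in the other state. The outcomes $(0,1)$ and $(1,0)$ each have the same probability in both states.
- **Prizes.** For each player $p$ and $\pi\in\{0,1\}^c$, let $g_\pi=\gamma(2-U_p(\pi))$. Her prize $r_\pi$ has $\mathbb P_1(r_\pi=1)=4g_\pi$ and $\mathbb P_0(r_\pi=1)=g_\pi$.
- **Alarms.** Each player has a $1$-alarm $A$ of rate $3/4$ and, for each $\pi$, a $0$-alarm $A_\pi$ of rate $3g_\pi/(1-g_\pi)$. Each of these has a twin of the same rate for the opposite state. Thus the probability $Q$ that none of her alarms rings is the same in both states, and $Q\ge1/5$.

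The *core agents* are listed below. Among them, only sources have non-constant signals. The *$j$-th input agent* of $p$ is the player, or the relay of the coin, named by her $j$-th input. To *copy* a neighbor is to repeat that neighbor's action from the preceding round.

| Agent | Core agents observed | Round | Intended rule |
|---|---|---|---|
| Source, one per signal above | none | 0 | announce the signal |
| Relay, one per coin, prize and alarm | its source | 1 | copy |
| Player $p$ | sources of $S_p$ and of her hints; her echoes and switches | | none |
| Echo of $p$, one per input and alarm | the input agent, or the alarm's relay | 2 | copy |
| Switch $(p,\pi,j)$, for $1\le j\le c$ | the $j$-th input agent; the relay of $r_\pi$; the relay of $A$ if $\pi_j=0$, or of $A_\pi$ if $\pi_j=1$ | 2 | see below |

If its alarm rings, a switch should announce the state that the alarm proves. Otherwise it should announce $\pi_j$ when $r_\pi=\pi_j$, and copy the input agent when $r_\pi\ne\pi_j$.

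**Fact 1.** *Suppose that no alarm rings, the rules are followed, and the input agents play the pattern $u$ in round one. Then switch $(p,\pi,j)$ announces $r_\pi$ if $u_j\ne\pi_j$, and announces $\pi_j$ otherwise. Hence the echoes and switches of $p$ reveal exactly $u$ and the prizes $r_\pi$ with $\pi\ne u$.*

Each core agent $v$ also has a private *clock* of four agents $o_0,\dots,o_3$. The signal of $o_0$ equals $\theta$, and the other three have constant signals. Agent $o_j$ observes $o_{j-1}$ for $j\geq1$, and $v$ observes $o_3$. Agent $o_0$ observes $v$ and the core agents that observe $v$. Finally, all the agents $o_0$ are joined in a bidirectional cycle. The network is strongly connected.

The actions of $o_3$ in rounds $0,1,2$ depend only on seeds within its clock. Its action in round three depends in addition only on $\theta$. No core agent can influence these four actions.

### A.2. The intermediaries follow their rules

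Fix an $\varepsilon$-equilibrium, and let $\Omega$ be the collection of all seeds.

**Lemma 1.** *If a core agent changes her strategy, and her accuracy in round $t$ changes by $\Delta_t$, then*
$$\sum_{t=0}^3\delta^t\Delta_t\le O(\varepsilon).\tag{1}$$

*Proof.* Let $\beta_j$ be the error probability of $o_j$ in round $j$. Agent $o_0$ can secure utility one, so $(1-\delta)\beta_0\le\varepsilon$. Agent $o_j$ can repeat, from round $j$ onward, the action of $o_{j-1}$ in round $j-1$. Hence $(1-\delta)\delta^j\beta_j-\delta^j\beta_{j-1}\le\varepsilon$, and so $\beta_3=O(\varepsilon)$.

After any deviation in rounds $0$ to $3$, a core agent can repeat the round-three action of $o_3$ forever. She then loses at most $\beta_3$ in the later rounds. $\square$

Consider an agent with an intended rule $\phi$ for round $t\le2$. Let $y$ be her signal if $t=0$, and otherwise the vector of round-$(t-1)$ actions of her core neighbors. Everything else she has seen is determined by $\Omega$. Her action is therefore $h_\Omega(y)$ for some function $h_\Omega$.

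She *obeys* if $h_\Omega=\phi$ on the whole domain of $\phi$. This event depends on $\Omega$ alone. In particular, an obedient agent follows her rule even when a player deviates in round one.

**Lemma 2.** *Let $\tilde y$ be determined by $\Omega$ and the signals, with values in the domain of $\phi$, and let $\mathbb P(y\ne\tilde y)\le\beta$. Suppose that for every $\Omega$ and every $y_0$ in that domain,*
$$(2\phi(y_0)-1)\big(\mathbb P_1(\tilde y=y_0\mid\Omega)-\mathbb P_0(\tilde y=y_0\mid\Omega)\big)\ge\mu>0 .$$
*Then the agent disobeys with probability $O((\varepsilon+\beta)/\mu)$.*

*Proof.* Let her use $\phi$ in round $t$ and keep her other decision functions through round three. Her observations of others through round three do not change. This is immediate for $t=2$. Sources and relays lie only on cycles through clocks, which have length at least five. Her round-$t$ accuracy rises by at least $(\mu/2)\,\mathbb P(\text{she disobeys})-2\beta$. Apply (1). $\square$

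We call $\mu$ the *margin*. Every source signal has $\mathbb P_1(1)-\mathbb P_0(1)\ge\rho$. Apply Lemma 2 successively, with $\tilde y$ the underlying signal. Each source, relay and alarm echo disobeys with probability $O(\varepsilon/\rho)$, $O(\varepsilon/\rho^2)$ and $O(\varepsilon/\rho^3)$, respectively. Since $k+1\le1/\rho$, all coin sources obey except with probability $O(\varepsilon/\rho^2)$.

Let $F_p(x,e,e';\Omega)$ be the round-one action of $p$ when her sources announce $x_{S_p},e,e'$. The induced strategy in $\Gamma$ is
$$f_p(x)=\mathbb P_\Omega\big(F_p(x,0,1;\Omega)=1\big).\tag{2}$$
The function $F_p$ uses only the seeds of $p$ and of her own echoes, switches and clock. Different players therefore randomize independently.

**Lemma 3.** *Let $B$ be the event that $p$ has some hint $b$ and $F_p=1-b$, where $F_p$ is evaluated at the true signals. Then $\mathbb P(B)=O(\varepsilon/\rho^3)$.*

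*Proof.* Consider the following deviation. It is triggered when both hint sources announce $b$ and $p$ is about to play $1-b$ in round one. She then plays $b$ in rounds one and two. In round three she follows a ringing alarm if an echo reports one, and otherwise plays $b$. Except with probability $O(\varepsilon/\rho^3)$, the trigger coincides with $B$ and the alarm reports are correct.

Condition on values of $\Omega$, the coins and her hint signals that lie in $B$. The coins have likelihood ratio $1+O(\gamma^2)$, so the odds on $\theta=b$ lie in $[3/2,3]$. She gains at least $1/5$ in round one.

Her original round-two action is determined by the conditioning variables. She therefore loses nothing in that round.

Her original round-three action depends in addition only on her alarms, her prizes, and the hints of the other players among her inputs. Except with probability $O(\gamma)$, those prizes are all zero and those hint pairs are all $(0,1)$. That action is thus at most $O(\gamma)$ more accurate than the best rule based on the alarms and the conditioning variables. Silence of all her alarms is uninformative, so the deviation uses this best rule.

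By (1), $(\delta/5-O(\gamma))\,\mathbb P(B)\le O(\varepsilon/\rho^3)$. $\square$

For a player, let $\tilde u$ equal her hint if she has one, and equal $F_p$ otherwise. For the relay of a coin, let $\tilde u$ be the coin. Each input agent plays $\tilde u$ in round one except with probability $O(\varepsilon/\rho^3)$. For every $\Omega$, both states and both values of $b$,
$$\begin{gathered}\mathbb P_1(\tilde u=1\mid\Omega)-\mathbb P_0(\tilde u=1\mid\Omega)\ge\rho,\\ \mathbb P_\theta(\tilde u=b\mid\Omega)\ge\frac\eta2,\qquad \frac13\le\frac{\mathbb P_1(\tilde u=b\mid\Omega)}{\mathbb P_0(\tilde u=b\mid\Omega)}\le3 .\end{gathered}\tag{3}$$
This is clear for coins. For a player, the hints contribute $\eta$ to the first difference, and the coins subtract at most $k\rho\le\eta/4$. The second bound comes from hint $b$. The third holds because every outcome of the coins and her hint signals has likelihood ratio in $[1/3,3]$.

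**Lemma 4.** *Each echo and each switch disobeys with probability $O(\rho)$.*

*Proof.* For an input echo, use Lemma 2 and (3). For a switch, take $\tilde y=(\tilde u,r_\pi,\text{alarm})$. Its coordinates are independent given $\theta$ and $\Omega$. Write $g=g_\pi$. There are three cases.

- *The alarm is silent and $r_\pi\ne\pi_j$.* This has the same probability in both states, namely $g$ if $\pi_j=0$ and $1-4g$ if $\pi_j=1$. By (3), copying has margin at least $\gamma\rho$.
- *The alarm is silent and $r_\pi=\pi_j$.* This has probability at least $4\gamma$ in state $\pi_j$, and at most a quarter of that probability in the other state. By (3), announcing $\pi_j$ has margin at least $\frac14\cdot4\gamma\cdot\frac\eta2$.
- *The alarm rings.* The margin is at least $3\gamma\cdot\gamma\cdot\frac\eta2$.

All these margins are at least $\rho^2$. Lemma 2 gives the bound $O(\varepsilon/\rho^5)=O(\rho)$. $\square$

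### A.3. Information as payoff

Fix a player $p$. Let $V(u)$ be the best accuracy obtainable from her alarms and the prizes $r_\pi$ with $\pi\ne u$. For small $\gamma$, the best rule follows a ringing alarm, and otherwise guesses $1$ exactly when one of these prizes is $1$. Therefore
$$\begin{aligned}V(u)&=1-\frac Q2+\frac Q2\Big(\prod_{\pi\ne u}(1-g_\pi)-\prod_{\pi\ne u}(1-4g_\pi)\Big)\\&=C_p+\frac{3Q\gamma}{2}\,U_p(u)+O(\gamma^2),\end{aligned}\tag{4}$$
where $C_p$ does not depend on $u$.

Let $Z$ consist of the coins and the hint signals of $p$ and of the players among her inputs. Let $Z^*$ consist of fair coins and hint pairs $(0,1)$. Couple them so that $\mathbb P(Z\ne Z^*)=O(\gamma^2)$, with $Z^*$ independent of the state, the seeds, the prizes and the alarms.

Outside an event of probability $O(\gamma^2)$, we have $Z=Z^*$, and the following agents all obey: the sources of $Z$, the relays of her input coins, and her own sources, relays, echoes and switches. The input agents then play a pattern $u^*$ determined by $(\Omega,Z^*)$. By (2) and independence, $u^*$ has the law of the inputs of $p$ in $\Gamma$ under the profile $f$.

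If in addition no alarm rings, Fact 1 shows that everything $p$ sees through round three is determined by $(\Omega,Z^*)$ and the prizes $r_\pi$ with $\pi\ne u^*$. Her equilibrium accuracy in round three is thus at most $\mathbb E_fV(u)+O(\gamma^2)$.

Now let $f_p'$ be any strategy in $\Gamma$. The agent can keep her round-zero action, play $f'_p$ on the announced coins in round one using fresh randomness, and use the best rule above in round three. The same intermediaries still obey. Her round-three accuracy becomes at least $\mathbb E_{f'_p,f_{-p}}V(u)-O(\gamma^2)$.

Under either strategy, her actions in rounds one and two depend only on seeds and $Z$. They have accuracy $1/2+O(\gamma^2)$. By (1) and (4),
$$\delta^3\,\frac{3Q\gamma}{2}\,\big(\mathbb E_{f'_p,f_{-p}}U_p-\mathbb E_fU_p\big)\le O(\gamma^2).$$
Since $Q\ge1/5$, the profile $f$ is an $O(\gamma)$-equilibrium of $\Gamma$. $\square$

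## Appendix B. Proof of Theorem 4 (Local Games)

### B.1. Systems of tables

Fix a finite ordered alphabet $\mathcal A$. A *table* $X$ assigns to each $x\in\{0,1\}^\ell$ a distribution $X(x)$ on $\mathcal A$. Functions are tables of point masses. The distance $\operatorname{dist}(X,X')$ is the total variation distance between $X(x)$ and $X'(x)$, averaged over $x$.

A *flip* is a permutation of $\{0,1\}^N$ that replaces $z_i$ by $z_i\oplus C(z)$, where the circuit $C$ does not read $z_i$.

A *procedure* is a Boolean circuit that reads a string $z\in\{0,1\}^N$ and the answers to a list of queries. The first $\ell$ bits of $z$ are its argument $x$, and the rest are uniformly random. A query names a table and a composition $\tau$ of flips. Its answer is a fresh sample from that table at the first $\ell$ bits of $\tau(z)$.

In particular, a procedure may query an address $a\oplus Jy$. Here $y$ is a block of $\ell$ random bits, $J$ is a fixed invertible matrix over $\mathbb F_2$, and $a$ is computed from the bits outside $y$. Indeed, multiplying by $J$, adding $a$ and swapping two blocks each take polynomially many flips.

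A *system* has procedures $\Phi_1,\dots,\Phi_s$ with outputs in $\mathcal A$, and a *test* procedure with a Boolean output. They query unknown tables $X_1,\dots,X_s$. These tables are a *$\xi$-solution* if each $X_j$ is within $\xi$ of the table of output distributions of $\Phi_j$.

**Lemma 5.** *Given a system and $\xi>0$, one can construct a local game of arity five, a player $p^*$ who sees no coins, and $\alpha>0$, with the following property. Every $\alpha$-equilibrium determines a $\xi$-solution for which the acceptance probability of the test, on a uniform argument, is within $\xi$ of $f_{p^*}$. The construction time and $1/\alpha$ are polynomial in the size of the system, $|\mathcal A|$ and $1/\xi$.*

*Proof.* Let $\alpha=4^{-B}$, with $B$ chosen at the end. The *base coins* are $z$ and a separate string $u\in\{0,1\}^B$ for each query. There is also one spare coin $\zeta$. Unless stated otherwise, a player sees exactly the base coins.

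A player $p$ *carries* a Boolean function $g$ with error $e$ if $|f_p-g|\le1/8$ outside an exceptional set of measure $e$. If action $g$ has conditional advantage at least $\Delta$ on some set, then the integral of $|f_p-g|$ over that set is at most $\alpha/\Delta$. We use this observation in four gadgets.

*Boolean gates.* Pay a player for matching a Boolean function of two inputs. Outside the exceptional sets of the inputs, the correct action has advantage at least $1/2$. Her exceptional set is contained in the union of theirs and a set of measure $16\alpha$. A circuit therefore has error at most the sum of its input errors, plus $16\alpha$ per gate. One further copying gate gives a strategy whose $L^1$ distance from $g$ is at most this error plus $2\alpha$.

*Flips.* Suppose that $p$ carries $g$, and that $p_C$ carries the control $C$ of a flip $\tau$ of $z_i$. Add two players.

- Player $p'$ sees $\zeta$ in place of $z_i$. She is paid one if $\zeta=z_i$ and $a_{p'}=a_p$.
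- Player $p''$ is paid one if $\zeta=z_i\oplus a_{p_C}$ and $a_{p''}=a_{p'}$.

Outside the exceptional sets, $p'$ has advantage at least $3/8$ for playing $g$ with $\zeta$ substituted for $z_i$. Likewise $p''$ has advantage at least $\frac12\big(2(7/8)^2-1\big)>\frac14$ for playing $g\circ\tau$. Since $\tau$ preserves measure, $p''$ carries $g\circ\tau$ with error at most the errors of $p$ and $p_C$ plus $O(\alpha)$.

*Means.* Let $\psi\in[0,1]$ be a function of two inputs, let $S$ be a set of coins, and let $\bar\psi$ be the expectation of $\psi$ given those coins. Two new players $p,p'$ see $S$. Pay $p$ for matching $p'$, and pay $p'$ the amount $\frac12(1+a_{p'}(\psi-a_p))$.

Consider a point where $\bar\psi>f_p$. If $f_{p'}\le3/4$, then $p'$ has conditional regret at least $(\bar\psi-f_p)/8$. Otherwise $p$ has conditional regret at least $(\bar\psi-f_p)/2$. The case $\bar\psi<f_p$ is symmetric. Hence $\|f_p-\bar\psi\|_1\le10\alpha$.

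*Comparisons.* Let $\operatorname{val}(u)=\sum_iu_i2^{-i}$. A chain of $B$ means, each averaging a bit with the preceding result, gives a player $p_u$ with $\|f_{p_u}-\operatorname{val}\|_1\le20\alpha$. Suppose that $p$ sees only $x$. Pay a new player with action $a$ the amount $\frac12(1+a(a_p-a_{p_u}))$.

Outside a set of measure $O(2^{-B})$ we have $|f_p(x)-\operatorname{val}(u)|>2^{-B}$ and $|f_{p_u}-\operatorname{val}|\le2^{-B-1}$. There her advantage is at least $2^{-B-2}$. So she carries $\mathbf 1[f_p(x)>\operatorname{val}(u)]$ with error $O(2^{-B})$.

We now assemble the game. For each $j$ and $a\in\mathcal A$, introduce a player who sees only $x$, and call her strategy $f_{j,a}$. Define $X_j(x)$ as the law of the least $a$ with $f_{j,a}(x)>\operatorname{val}(u)$, using the last symbol if there is none.

Comparisons, flips and Boolean gates simulate all the queries and procedures on these tables. This gives a player whose strategy is within $\mathrm{poly}\cdot2^{-B}$, in $L^1$, of the indicator that $\Phi_j$ outputs a symbol at most $a$. Close the cycle by making player $(j,a)$ the first player of a mean gadget for that action, with $S$ the coins $x$.

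Then $f_{j,a}$ is within $\mathrm{poly}\cdot2^{-B}$ of $H_{j,a}(x)=\mathbb P(\Phi_j\le a\mid x)$. Sample $X_j(x)$ and the output of $\Phi_j$ using a common uniform threshold. This shows that their distance is at most $\sum_a(\|f_{j,a}-H_{j,a}\|_1+2^{-B})$.

Define $p^*$ in the same way from the test, with $S$ empty. A sufficiently large polynomial value of $2^B$ makes all errors at most $\xi$. $\square$

### B.2. Encoding a computation

Take a one-tape exponential-time machine for $L$ that halts at its starting cell and stays there. Choose an even $m=\mathrm{poly}(|w|)$ such that $W=2^{m/2}$ exceeds ten times both the running time and $|w|$. Start the head in the middle of a tape of width $W$.

List the $W\times W$ tableau row by row as $\sigma_0,\dots,\sigma_{T-1}$, where $T=2^m$. The symbols lie in a fixed alphabet $\Sigma$. Those with $j\le W$ are given by the input. Since the borders stay blank, the others satisfy
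$$\sigma_j=\varphi(\sigma_{j-W-1},\sigma_{j-W},\sigma_{j-W+1})$$
for a fixed function $\varphi$. A known position $j^*$ holds the answer.

Let $\mathbb F$ be a field of characteristic two, whose size $q$ is chosen below. Identify $\Sigma$ with a set of nonzero field elements, put $\Sigma_0=\Sigma\cup\{0\}$, and extend $\varphi$ to a map $\Sigma_0^3\to\Sigma$. Identify positions with points of the cube $\{0,1\}^m$.

For $0\le t\le T$, let $v_t(j)=\sigma_j$ if $j<t$, and $v_t(j)=0$ otherwise. Let $G_t:\mathbb F^m\to\mathbb F$ be the multilinear extension of $v_t$. The $G_t$ are distinct, and $G_0=0$.

For a function $v$ on the cube, let $\operatorname{rule}_j(v)$ be $\sigma_j$ if $j\le W$. Otherwise let it be $\varphi$ applied to $v(j-W-1),v(j-W),v(j-W+1)$. Define
$$\begin{aligned}
(\mathsf{Next}\,v)(j)&=\mathbf 1[j=0\text{ or }v(j-1)\ne0]\cdot\operatorname{rule}_j(v),\\
(\mathsf{Prev}\,v)(j)&=\mathbf 1[j<T-1\text{ and }v(j+1)\ne0]\cdot v(j),\\
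(\mathsf{Check}_1v)(j)&=\textstyle\prod_{a\in\Sigma_0}(v(j)-a),\\
(\mathsf{Check}_2v)(j)&=v(j)\,\big(v(j)-(\mathsf{Next}\,v)(j)\big).
\end{aligned}$$
Functions of symbols in $\Sigma_0$ are interpreted as fixed interpolating polynomials of constant degree. The operators are therefore defined for all $\mathbb F$-valued $v$.

We have $\mathsf{Next}\,v_t=v_{\min(t+1,T)}$ and $\mathsf{Prev}\,v_t=v_{\max(t-1,0)}$. Both checks vanish exactly when $v$ is some $v_t$. Indeed, the first check forces values in $\Sigma_0$. The second then forces the nonzero positions to form an initial segment on which the rule holds.

Adding or subtracting a power of two modulo $T$ is given on the cube by explicit polynomials of degree at most $m$. So are the conditions on $j$ above, and the initial symbols, of which only polynomially many are not blank.

Consequently there is $d=O(m^3)$, with $d\ge m$ and independent of $q$, that has the following property. If a polynomial $H$ of degree at most $m$ extends $v$, then each operator applied to $v$ has an extension of degree at most $d$. Its value at $x\in\mathbb F^m$ is computable in polynomial time from $O(1)$ values of $H$, at points computed from $x$.

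We use the following published result.

**Low-degree test** (Friedl and Sudan 1995, Theorem 7). *There is an absolute constant $C_0$ such that the following holds when $q\ge C_0m$. Suppose that $g:\mathbb F^m\to\mathbb F$ and univariate polynomials $P_{x,y}$ of degree at most $m$ satisfy $\mathbb P_{x,y,t}\big(P_{x,y}(t)\ne g(x+ty)\big)=e\le1/10$. Then $g$ is within $2e$ of a polynomial of total degree at most $m$.*

Let $q$ be the least power of two with $q\ge\max(C_0,100)\,d$ and $q>|\Sigma|$. Put
$$R=\frac1{10q},\qquad h=\frac1{500q^3}.$$
Distinct polynomials of degree at most $m$ agree on at most a fraction $m/q\le1/100$ of the points. Our tables are indexed by $\mathbb F^m\cong\{0,1\}^\ell$ and have alphabet $\mathbb F^2$. An $\mathbb F$-valued table uses only the first coordinate. Procedures have the following three tools.

*Self-correction.* Suppose that a table is within $R$ of a polynomial $H$ of degree at most $d$. To find $H(a)$, query $a+ty$ for a random $y$ and $d+1$ distinct nonzero values of $t$, and interpolate. This fails with probability at most $(d+1)R\le1/10$. Taking the plurality of repetitions makes the failure probability exponentially small.

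*Testing.* Sample a table twice at a random point and check equality. Also sample it at all $q$ points $x+ty$ of a random line, and check that the values have degree at most $m$ in $t$. Let $e$ be the probability that a check fails.

If the table is within $4h$ of a polynomial of degree at most $m$, then $e\le4h(q+2)\le1/(60q^2)$. Conversely, suppose that $e\le1/(30q^2)$. The table is within $e$ of its pointwise most likely value $g$. So $g$ fails the line check with probability at most $(q+1)e$. By the low-degree test, the table is within $(2q+3)e\le R$ of a polynomial of degree at most $m$. Polynomially many repetitions therefore distinguish distance at most $4h$ from distance greater than $R$.

*Applying an operator.* Given a table meant to hold $H$, add $m+1$ tables meant to hold $H_0,\dots,H_m$. Here $H_0$ is the degree-$d$ extension described above, and
$$H_i=(1-x_i)\,H_{i-1}|_{x_i=0}+x_i\,H_{i-1}|_{x_i=1}.$$
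These steps preserve values on the cube and do not raise the degree. The last polynomial $H_m$ is multilinear, so such chains can be composed. The procedure for each table evaluates its formula by self-correcting the preceding table, with failure probability at most $\xi$.

Our system has a main table $X$, with coordinate marginals $X^1$ and $X^2$. To each marginal we attach chains for the identity, $\mathsf{Next}$, $\mathsf{Next}^2$, $\mathsf{Prev}$, $\mathsf{Prev}^2$ and the two checks. Induction along the chains gives the following.

**Fact 2.** *In a $\xi$-solution with $2\xi\le R$, suppose that $X^b$ is within $R$ of a polynomial $H$ of degree at most $m$. Then every table attached to $X^b$ is within $2\xi$ of the polynomial it is meant to hold.*

### B.3. A map whose approximate fixed points finish the computation

For $0\le j\le2T$, let $Y_j=(G_{\lfloor j/2\rfloor},G_{\lceil j/2\rceil})$. Consecutive $Y_j$ share a coordinate. Any two distinct ones agree, as pairs, on at most $1/100$ of the points.

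Define the *path* by $\Lambda(j+u)=(1-u)Y_j+uY_{j+1}$ for $u\in[0,1]$, where the sum is a mixture of distributions. Put $\Lambda(s)=Y_0$ for $s<0$, and $\Lambda(s)=Y_{2T}$ for $s>2T$.

For a table $X$, take probabilities over a uniform $x$ and a sample from $X(x)$, and define
$$\beta_j=\mathbb P\big(X(x)=Y_j(x)\big),\qquad D_j=\mathbb P\big(X(x)\notin\{Y_j(x),Y_{j+1}(x)\}\big),\qquad D=\min_{0\le j<2T}D_j.$$
These quantities are $1$-Lipschitz in $X$, and $D=0$ on the path.

If $D_j\le5h$, then $\beta_j+\beta_{j+1}\ge1-5h$ and every other $\beta_i$ is below $1/4$. In that case
$$s=\frac{\sum_i i\,(\beta_i-1/4)_+}{\sum_i(\beta_i-1/4)_+}$$
lies in $[j,j+1]$. Its denominator is at least $1/4$, and $s-j$ depends only on $\beta_j$ and $\beta_{j+1}$. Define
$$\Psi(X)=\begin{cases}\Lambda(s+2),&D\le h,\\ \Lambda(s+6-4D/h),&h\le D\le2h,\\ (3-D/h)\,\Lambda(s-2)+(D/h-2)\,Y_0,&2h\le D\le3h,\\ Y_0,&D\ge3h.\end{cases}\tag{5}$$

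**Lemma 6.** *If $\operatorname{dist}(X,\Psi(X))\le h$, then $\operatorname{dist}(X,Y_{2T})\le h$.*

*Proof.* Let $j$ attain the minimum in $D$. If $D\le3h$, then $D_j(\Psi(X))\le4h$. In that case $\Psi(X)$ cannot be a mixture of tables $Y_i$ with $i\notin\{j,j+1\}$, since every such mixture has $D_j\ge0.98$.

Suppose that $\Psi(X)$ is off the path. By (5), $2h<D<3h$. Also $s-2>1$, because mixtures of $Y_0$ and $Y_1$ lie on the path. Then $\Psi(X)$ is a mixture of tables $Y_i$ with $i\le j-1$, a contradiction.

So $\Psi(X)$ is on the path. This gives $D(X)\le h$, and hence $\Psi(X)=\Lambda(s+2)$. If $s+2<2T$, this is a mixture of tables $Y_i$ with $i\ge j+2$, again a contradiction. Therefore $\Psi(X)=Y_{2T}$. $\square$

### B.4. Evaluating the map

It remains to give the procedure for the main table. For each $b\in\{1,2\}$, it performs three tests.

1. It tests whether $X^b$ is close to a polynomial of degree at most $m$.
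2. It tests whether the multilinear extensions of both checks vanish, by self-correcting them at random points.
3. In the same way, it tests that the result of $\mathsf{Next}$ (if $b=1$) or of $\mathsf{Prev}$ (if $b=2$) differs from that of the identity.

It *accepts* $b$ if all three tests pass. With polynomially many repetitions, the following statements hold together except with probability $\xi$.

- If $b$ is accepted, then $X^b$ is within $R$ of a unique polynomial of degree at most $m$. By Fact 2, this polynomial restricts to some $v_t$ on the cube. Put $j(1)=2t$ or $j(2)=2t-1$, as appropriate. The third test ensures that $0\le j(b)<2T$.
- If $D_j\le4h$, then the coordinate $b$ shared by $Y_j$ and $Y_{j+1}$ is accepted, and $j(b)=j$.
- For each accepted $b$, write $j=j(b)$. Self-correction returns the requested values of $G_{t-2},\dots,G_{t+2}$, and hence of $Y_{j-2},\dots,Y_{j+3}$, with indices clipped to their ranges. Sampling then estimates $D_j,\beta_j,\beta_{j+1}$ to within $\xi$.

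If no coordinate is accepted, the procedure outputs $Y_0(x)=(0,0)$. Otherwise it chooses the accepted coordinate with the smaller estimate of $D_{j(b)}$. It substitutes its estimates into (5) and outputs a sample at $x$, rounding the mixture weights to within $\xi$.

It never needs the numbers $t$ or $j$ themselves. It can make all potentially needed queries in advance, and each address has the form allowed in B.1.

If $D>4h$, any accepted coordinate has an estimate above $3h$, so the output agrees with $\Psi(X)=Y_0$. If $D\le4h$, the chosen estimate is within $\xi$ of $D$. For $2\xi\le h$, the chosen index has $D_j\le5h$, and $s-j$ is estimated to within $O(\xi)$.

Formula (5) is $O(1/h)$-Lipschitz in $D$ and $s$. Every $\xi$-solution therefore satisfies
$$\operatorname{dist}(X,\Psi(X))\le O(\xi/h).$$
Take $\xi$ to be a sufficiently small constant multiple of $h^2$, with $\xi\le\kappa/2$. Lemma 6 then shows that $X^1$ is within $h$ of $G_T$.

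The test procedure self-corrects $X^1$ at $j^*$, with failure probability at most $\xi$, and outputs the answer recorded there. The system has polynomial size, so Lemma 5 completes the proof. $\square$

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** Choose $M$ with $2^{-M}\le\kappa/2$, and then a sufficiently small constant $\kappa'>0$. Apply Theorem 4 to the complement of $L$, with error $\kappa'$. Apply Theorem 3 with an inverse-polynomial $\gamma\le\min(\gamma_0,\alpha/K,\kappa')$. Add the following core agents, each with a clock.

- There are $M$ *reporters*. Each has her own $1$-alarm and $0$-alarm of rate $1/2$, with sources and relays. She observes these two relays and $p^*$. Her rule for round two is to follow a ringing alarm, and otherwise to copy $p^*$. Its domain excludes the impossible case that both alarms ring.
- Agent $i$ observes the reporters.
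- Idle agents are added until $n\ge\rho^{-6}$.

The size is polynomial in $|w|$. No original core agent observes the new ones, so Appendix A applies unchanged to every $(1/n)$-equilibrium. In particular, $p^*$ plays $1-\chi$ in round one except with probability $O(\kappa')$.

By (3), a reporter's rule has margin at least $\rho/2$, so Lemma 2 applies to her. Outside an event of probability $O(\kappa')$, every reporter therefore announces $\theta$ if one of her alarms rings, and $1-\chi$ otherwise. The constants may now depend on $M$.

Under this behavior the reporters are unanimous when $\theta=1-\chi$. When $\theta=\chi$, their announcements are independent fair bits. Hence
$$\mathbb P(E)\ge\tfrac12-2^{-M}-O(\kappa'),\qquad \mathbb P(E,\ \theta\ne\chi)=O(\kappa').$$

If $i$ plays $\chi$ in round three whenever $E$ occurs, her accuracy rises by at least $\mathbb P(E,\ a_{i,3}\ne\chi)-2\,\mathbb P(E,\ \theta\ne\chi)$. By (1), $\mathbb P(E,\ a_{i,3}\ne\chi)=O(\kappa')$. All three claims follow for small $\kappa'$. $\square$

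**Proof of Corollary 1.** By the time hierarchy theorem, some $L\in\mathrm{EXP}$ is not decidable in time $O(2^{|w|})$. Apply Theorem 1 with $\kappa=1/10$. Then $n\le|w|^a$ for some constant $a$ and all long $w$.

The quantity $\mathbb P(a_{i,3}=1\mid E)$ depends only on the behavior of agents at distance $l\le3$ from $i$, in rounds up to $3-l$. Since $p^*$ sees no coins, only a bounded number of agents and histories are involved. So a bounded number of calls to the algorithm computes this quantity, and decides $L$. If these calls took at most $2^{n^{1/(2a)}}$ steps for all large $n$, then $L$ would be decidable in time $2^{O(\sqrt{|w|})}$, a contradiction. $\square$

**Proof of Theorem 2.** Rubinstein (2018, Theorem 1) proves that, for some constant $\alpha_0>0$, finding an $\alpha_0$-approximate Nash equilibrium of a degree-three polymatrix game with two actions per player is PPAD-complete. We normalize its payoffs to $[0,1]$, adjusting $\alpha_0$, and round them to a fixed grid with error at most $\alpha_0/4$. The result is a local game with $k=0$ and $c=4$.

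Apply Theorem 3 with a constant $\gamma\le\min(\gamma_0,\alpha_0/(2K))$. Then $\varepsilon=\rho^6$ is constant. The network has bounded degree and uses finitely many signal distributions. Each $f_p$ in (2) is computable from a bounded number of queries about rounds zero and one. The profile $f$ is an $\alpha_0$-equilibrium of the original game. $\square$
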